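# On the Cost of Closing Description Logics under Node Merging

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study which description logics can express their own weakest preconditions for graph transformations that merge nodes. Brenas, Echahed and Strecker showed that $\mathcal{ALCQUO}$ cannot. They obtained closure by adding inverse roles, which raises the complexity from ExpTime to NExpTime. We first consider all *one-step* logics over finite graphs, that is, all extensions of $\mathcal{ALCUO}$ by constructors that inspect a node and its immediate neighbours, uniformly in the role names. Closure under merging forces every constructor to be ultimately periodic. There is thus a greatest closed one-step logic, and it is decidable. We then prove a dichotomy. A closed one-step logic is NExpTime-hard unless its constructors test only the existence of neighbours and their numbers modulo some integer, in which case it is ExpTime-complete if finitely generated. Finally, we construct a closed extension of $\mathcal{ALCQUO}$ that is not one-step and is ExpTime-complete, even with linear counting constraints and explicit substitutions.

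## 1 Introduction

Many requirements on graphs involve counting: a server has a bounded number of clients, or a record has a single owner. To check that a transformation respects such a requirement, a Hoare-like calculus computes a weakest precondition and passes it to a decision procedure. The assertion logic should therefore be *closed under substitutions*, meaning that it expresses the weakest preconditions of its own formulas.

Brenas, Echahed and Strecker [6] gave such a calculus for rules that may merge and clone nodes. They proved that six description logics, including $\mathcal{ALCUO}$ and $\mathcal{ALCQUIO}$, are closed, and that $\mathcal{ALCQUO}$ and $\mathcal{ALCQUOS}elf$ are not. They also raised the problem of determining which logics are closed. Their two closed description logics with counting are NExpTime-complete, whereas $\mathcal{ALCQUO}$ is ExpTime-complete. One may thus hope for closed logics that count more, or that count at a lower price.

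In this paper, we determine how far these hopes can be met by *one-step logics*. A constructor of such a logic applies an arbitrary function, not necessarily computable, to the numbers of neighbours of each kind. This covers number restrictions, inverse roles, role intersections, self-loops and all arithmetic on successors. We prove three results, all over finite graphs.

- A one-step logic closed under merging can count only with thresholds and residues (Theorem 1).
- If it uses any threshold beyond mere existence, it is NExpTime-hard. Otherwise it is ExpTime-complete, provided it is finitely generated (Theorem 2). Hence no one-step repair of $\mathcal{ALCQUO}$ is cheaper than $\mathcal{ALCQUIO}$.
- Both limits disappear if one may count the successors of several nominals jointly (Theorem 3). As a consequence, the correctness formulas of [6] are decidable in ExpTime when the assertions and application conditions are given in $\mathcal{ALCQUOS}elf$.

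Closure under simpler updates has been studied logic by logic. Liu et al. [10] identified the need for nominals and the @ constructor, and [5] treats the actions of [6] other than merging and cloning. Ahmetaj et al. [1] proved that verification is coNExpTime-complete for an extension of $\mathcal{ALCHOIQ}$ with insertions and deletions. To our knowledge, no earlier result derives a complexity lower bound from closure for a whole class of logics.

Several of our tools are classical. Periodicity comes from a Myhill–Nerode argument, as in the method of connection matrices [8]. Once a cardinality comparison is available, hardness follows the reductions of Tobies [15] and of Baader, Bednarczyk and Rudolph [2]; the new step is to extract that comparison from closure alone. The upper bounds use type elimination [12] and linear systems over types [3, 4, 13]. Kupke, Pattinson and Schröder [9] obtained an ExpTime bound for linear constraints with nominals, without joint counting or substitutions.

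Section 2 fixes the definitions. Section 3 identifies the greatest closed one-step logic, and Section 4 proves the dichotomy. Joint counting is the subject of Section 5, and Section 6 concludes.

## 2 Preliminaries

**Definition 1 (Graph).** A *graph* $G$ consists of a finite nonempty set of nodes, a set of nodes $A^G$ for each concept name $A$, a binary relation $R^G$ for each role name $R$, and a node $o^G$ for each nominal $o$. Distinct nominals may denote the same node. A *role* is a role name $R$ or its inverse $R^-$.

An *action* $\alpha$ is a sequence of the elementary actions of [6]: addition and deletion of nodes, labels and edges, redirection, merging and cloning. Its result $G[\alpha]$ is given by the substitution formulas of [6, Sect. 5.1]. As there, the set of nodes is fixed, nominals do not move, and a concept name *Active* marks the nodes that currently exist.

Our lower bounds use only $mrg(i,j)$, on graphs where all nodes are active and $i,j$ denote distinct nodes. This action transfers the labels and the edge endpoints of $j$ to $i$. Our upper bounds use only the next lemma.

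Fix a finite set $O$ of nominals containing those of $\alpha$. The nodes they denote are *named*, and the others are *anonymous*. The *diagram* of $G$ lists the equalities within $O$, the labels of named nodes and the edges between named nodes, for the finitely many concept and role names under consideration.

**Lemma 1.** *An action $\alpha$ changes neither the labels of anonymous nodes nor the edges between them. From $\alpha$ and the diagram of $G$, one can compute in polynomial time the diagram of $G[\alpha]$ and, for each $o\in O$ and each role $S$, a set $O(o,S)\subseteq O$ such that for all anonymous $w$,*
$$(o,w)\in S^{G[\alpha]}\iff (o',w)\in S^G\ \text{ for some } o'\in O(o,S).$$

*Proof.* For an elementary action, the formulas for $A(x)$ and $R(x,y)$ in [6] are quantifier-free. On anonymous arguments they reduce to $A(x)$ and $R(x,y)$. On named arguments they are decided by the diagram. When exactly one argument is anonymous, they reduce to a disjunction of atoms $R(o',y)$, or of atoms $R(x,o')$. For instance, merging distinct nodes gives $O(i,S)=\{i,j\}$ and $O(j,S)=\emptyset$. These properties are preserved by composition. ∎

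We now define the constructors. Let $\Sigma$ be a finite set of role names, and let $X_1,\dots,X_k$ be sets of nodes.

- The *colour* of a node $w$ is $\{h\mid w\in X_h\}$.
- The *link* from $v$ to $w\neq v$ is the set of roles over $\Sigma$ that contain $(v,w)$. If it is nonempty, $w$ is a *$\Sigma$-neighbour* of $v$. Its *kind* is the pair of this link and its colour.
- The *state* of $v$ consists of its colour and the set of $R\in\Sigma$ with a loop at $v$.
- The *profile* of $v$ is the vector giving its number of neighbours of each kind.

We write $e_\kappa$ for the unit vector of the kind $\kappa$.

**Definition 2 (One-step logic).** A *constructor* $F$ consists of a finite set $\Sigma_F$ of role names, an arity $k$, and a Boolean function $F(\sigma,x)$ of states and profiles. The concept $F(C_1,\dots,C_k)$ holds at $v$ if $F$ accepts the state and profile of $v$ with respect to $\Sigma_F$ and $C_1^G,\dots,C_k^G$.

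A *one-step logic* is given by a set of constructors that contains every $\exists R$ and is closed under injective renaming of role names. Its concepts are
$$C := \top \mid A\mid o\mid \neg C\mid C\vee C\mid \exists U.C\mid F(C,\dots,C),$$
where $U$ is the universal role. The logic is *finitely generated* if it has finitely many constructors up to renaming.

Thus $U$ does not occur in number restrictions. The non-closure proof of [6] needs the same convention. A concept is *satisfiable* if it holds at some node of some graph.

**Definition 3 (Closure).** The expression $C[\alpha]$ denotes in $G$ the set $C^{G[\alpha]}$. A logic is *closed* if, for each of its concepts $C$ and each action $\alpha$, it has a concept equivalent to $C[\alpha]$. It is *merge-closed* if this holds for the actions $mrg(i,j)$.

**Definition 4 (Periodic, modular).** Let $t,p\geq1$. A constructor $F$ is *$(t,p)$-periodic* if $F(\sigma,x+pe_\kappa)=F(\sigma,x)$ for all $\sigma,x,\kappa$ with $x_\kappa\geq t$. It is *periodic* if this holds for some $t$ and $p$. It is *modular* if this holds for $t=1$ and some $p$.

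**Example 1.** Let the role *Serves* connect proxies to their clients. The conditions "serves a client", "is served by a proxy" and "serves an even number of clients" are modular. For $n\geq 1$, "serves at most $n$ clients" is periodic but not modular. The condition "serves more paying than non-paying clients" is not periodic.

## 3 Closed Logics

Let $\mathcal P_{t,p}$ be the one-step logic of all $(t,p)$-periodic constructors, and let $\mathcal P$ be that of all periodic constructors. Each such constructor is described by a finite table.

**Theorem 1.** *Every constructor of a merge-closed one-step logic is periodic. The logics $\mathcal P_{t,p}$ and $\mathcal P$ are closed, and their satisfiability problem is decidable. Hence $\mathcal P$ is the greatest closed one-step logic.*

The proof rests on two lemmas. Reading nominals as labels, we can evaluate a $U$-free concept in each connected component separately. For a set $\Gamma$ of such concepts, the *$\Gamma$-type* of a node is the set of members of $\Gamma$ that it satisfies.

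**Lemma 2.** *For each concept $C$ of a one-step logic, there is a finite set $\Gamma$ of $U$-free concepts of that logic, closed under subconcepts, with the following property. If $G$ and $H$ realize the same $\Gamma$-types, then $C^G\ne\emptyset$ iff $C^H\neq\emptyset$.*

*Proof.* In each subconcept of $C$, replace the maximal subconcepts of the form $\exists U.D$ by $\top$ or $\bot$ in all possible ways. Let $\Gamma$ consist of the results and their subconcepts. By induction, every subconcept $\exists U.D$ has the same value in $G$ and $H$, because $D$ is equivalent in both graphs to one and the same member of $\Gamma$. The same then holds for $C$. ∎

Fix a constructor $F$. Write $x\sim x'$ if $F(\sigma,x+y)=F(\sigma,x'+y)$ for all $\sigma$ and $y$. Let $St(x)$ be the star whose centre is named $i$ and has empty state and profile $x$, colours being given by concept names $A_1,\dots,A_k$.

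**Lemma 3.** *If $F$ belongs to a merge-closed one-step logic, there is a finite set $\Gamma$ of $U$-free concepts, closed under subconcepts, such that $x\sim x'$ whenever $St(x)$ and $St(x')$ realize the same $\Gamma$-types.*

*Proof.* Apply Lemma 2 to a concept $C_F$ equivalent to
$$(i\wedge F(A_1,\dots,A_k))[mrg(i,j)].$$
Add to $St(x)$ a disjoint star whose centre has state $\sigma$ and profile $y$ and is denoted by all nominals other than $i$. Then $C_F$ is nonempty iff $F(\sigma,x+y)$ holds. If $St(x)$ and $St(x')$ realize the same $\Gamma$-types, replacing one by the other does not change the types realized in the union. ∎

*Proof (Theorem 1).* There are finitely many sets of $\Gamma$-types, so $\sim$ has finitely many classes by Lemma 3. For each kind $\kappa$ there are therefore $t_\kappa,p_\kappa\geq1$ with $t_\kappa e_\kappa\sim(t_\kappa+p_\kappa)e_\kappa$. Thus $F$ is periodic, with $t=\max t_\kappa$ and $p=\prod p_\kappa$.

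We next show that $\mathcal P_{t,p}$ is closed. This gives closure of $\mathcal P$, since each of its concepts lies in some $\mathcal P_{t,p}$. Write $a\equiv b$ if $a=b$, or if $a,b\ge t$ and $p$ divides $a-b$. This is a congruence of finite index on $(\mathbb N,+)$. The logic contains $\exists S$ for all roles $S$, as well as $\exists R.Self$. It can also test the $\equiv$-class of the number of neighbours that lie in a given concept and have a link in a given set.

We express $C[\alpha]$ by induction on $C$. Each diagram is described by an $\mathcal{ALCUO}$ concept, so a case distinction lets us fix the diagram. Lemma 1 then handles concept names. Nominals are unchanged, and $[\alpha]$ commutes with $\neg$, $\vee$ and $\exists U$.

For $F(D_1,\dots,D_k)$, let $D_h'$ express $D_h[\alpha]$, and also fix the values of the $D'_h$ at the named nodes. It suffices to determine the state of a node $v$ in $G[\alpha]$ and the $\equiv$-class of each coordinate $\kappa$ of its profile.

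- Suppose $v$ is anonymous. Its loops and its links to anonymous nodes are those of $G$, so they can be tested and counted directly, with colours given by the $D'_h$. Its links to named nodes are determined by the concepts $\exists S.o'$, by Lemma 1.
- Suppose $v$ is named. Its state and its named neighbours are already fixed. Its anonymous neighbours of kind $\kappa$ are defined by a Boolean combination of nominals, the $D'_h$ and the concepts $\exists S.o'$. Each of them is, in $G$, a $\Sigma_F$-neighbour of some named node. Partition them according to the first such node $o'$, in a fixed order. Each part is definable, and can be counted at $o'$ under $\exists U.(o'\wedge\cdot)$.

In both cases, the class of the total is a function of finitely many classes that the logic can test. This proves closure.

Finally, the standard translation maps $\mathcal P$ into two-variable logic with ultimately periodic counting quantifiers. Finite satisfiability for that logic is decidable [3, Cor. 5]. ∎

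Lemmas 2 and 3 use only that constructors are evaluated componentwise. Hence the last condition of Example 1 cannot be accommodated by adding transitive closure, or any other constructors of that nature.

## 4 Complexity of Closed Logics

**Theorem 2.** *Let $\mathcal L$ be a merge-closed one-step logic.*

1. *If some constructor of $\mathcal L$ is not modular, then satisfiability is NExpTime-hard, already for a finitely generated fragment of $\mathcal L$.*
2. *If all constructors are modular and $\mathcal L$ is finitely generated, then satisfiability is ExpTime-complete.*

The bound in (1) is attained by $\mathcal{ALCQUIO}$. This logic is closed [6] and translates into two-variable logic with counting, whose finite satisfiability problem is in NExpTime [13].

### 4.1 Lower bound

We use closure three times: to reduce counting to a single role, to test for degree one, and to test for a predecessor. The following observation is immediate by induction on concepts.

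**Lemma 4.** *Let $\Gamma$ be a set of $U$-free concepts closed under subconcepts. Let $f$ map the nodes of $H$ onto those of $G$, so that $v$ and $f(v)$ carry the same labels and nominals. Suppose that for each $F(D_1,\dots,D_k)\in\Gamma$ and each $v$, the value of $F$ at $v$ on the arguments $f^{-1}(D_h^G)$ equals its value at $f(v)$ on the arguments $D^G_h$. Then $D^H=f^{-1}(D^G)$ for all $D\in\Gamma$. In particular, $G$ and $H$ realize the same $\Gamma$-types.*

Say that $F$ *counts* the kind $\kappa$ if $e_\kappa\not\sim se_\kappa$ for every $s\geq2$. If $F$ does not count $\kappa$, then for some $p\ge1$ its value is unchanged when a multiple of $p$ is added to a positive coordinate $\kappa$. A constructor that counts no kind is therefore modular. For the rest of this subsection, $\mathcal L$ satisfies the hypotheses of Theorem 2(1).

**Lemma 5.** *Some constructor of $\mathcal L$ counts a kind whose link is a single role.*

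*Proof.* Choose $F$ and a kind $\kappa=(\eta,\gamma)$ counted by $F$, with $|\eta|$ minimal. Suppose that $\eta$ is the disjoint union of nonempty sets $\eta_1$ and $\eta_2$. Take $C_F$ and $\Gamma$ from the proof of Lemma 3. By minimality, there is a common $p\ge1$ such that no constructor occurring in $\Gamma$ changes its value when $p$ is added to a positive coordinate whose link has fewer than $|\eta|$ roles.

Fix $\sigma$ and $y$. The graph $H_s$ has a node $i$ with state $\sigma$ and with private leaves of profile $y$. It has a node $j$ with empty state, which carries all other nominals. Finally, it has $s$ shared leaves of colour $\gamma$, each linked from $i$ by $\eta_1$ and from $j$ by $\eta_2$. The concept $C_F$ is nonempty in $H_s$ iff $F(\sigma,y+se_\kappa)$ holds.

Map $H_{1+p}$ onto $H_1$ by identifying the shared leaves. The hypothesis of Lemma 4 holds at the leaves, whose states and profiles are preserved. It holds at $i$ and $j$ by the choice of $p$. Lemma 2 now gives $F(\sigma,y+e_\kappa)=F(\sigma,y+(1+p)e_\kappa)$. Since $\sigma$ and $y$ were arbitrary, $F$ does not count $\kappa$, a contradiction. ∎

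Let $S\in\{R,R^-\}$ be the role given by Lemma 5.

**Lemma 6.** *There are a finite set $\Sigma\ni R$ of role names and a concept $One(Z)$ of $\mathcal L$ with the following property. Suppose $v\in Z$ has no $\Sigma$-loop and has $s\geq1$ $\Sigma$-neighbours, all outside $Z$ and all with link $\{S\}$. Then $v$ satisfies $One(Z)$ iff $s=1$.*

*Proof.* Take $F$ and $\kappa$ from Lemma 5, and $\Gamma$ from Lemma 3. Let $\Sigma$ consist of $R$ and the role names of the constructors in $\Gamma$. Let $G=St(e_\kappa)$, and let $Z$ mark the centre. As $G$ has two nodes, each $D\in\Gamma$ has the same extension in $G$ as some $\hat D\in\{\bot,Z,\neg Z,\top\}$.

For each $F'(D_1,\dots,D_k)\in\Gamma$, take whichever of $F'(\hat D_1,\dots,\hat D_k)$ and its negation holds at the centre of $G$. Let $One(Z)$ be the conjunction of these concepts. It has no nested constructors, so its value at $v$ equals its value at the centre of $St(se_\kappa)$. It is thus true for $s=1$.

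Suppose it is true for some $s\geq2$, and map $St(se_\kappa)$ onto $G$ by identifying the leaves. The hypothesis of Lemma 4 is automatic at the leaves. At the centre, it is exactly the truth of $One(Z)$. Lemma 3 gives $se_\kappa\sim e_\kappa$, a contradiction. ∎

Let $V$ be the graph with two *sources*, one *sink*, and an $R$-edge from each source to the sink.

**Lemma 7.** *If $S=R$, then some constructor of $\mathcal L$ takes different values at the sink of $V$ under two colourings that differ only at one source.*

*Proof.* Take two copies of $V$ and an isolated node, the latter denoted by all nominals except $i$ and $j$. In $G^+$, let $i$ and $j$ be the sources of the first copy. In $G^-$, let them be sources of different copies. After merging, $i$ has one successor in $G^+$ and two in $G^-$. So $(i\wedge One(i))[mrg(i,j)]$ is nonempty in $G^+$ and empty in $G^-$.

Suppose the lemma fails. Then the value of any constructor at a sink depends only on the colour of that sink. Its value at a source depends only on the colours of that source and its sink. By induction on a $U$-free concept, all four sinks of $G^+$ and $G^-$ agree on it, and so do any two sources carrying the same nominals. The isolated nodes agree as well. Hence the two graphs realize the same $\Gamma$-types for every $\Gamma$. By Lemma 2, this contradicts merge-closure. ∎

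These tests allow us to compare cardinalities.

**Lemma 8.** *There is a concept $Le(X,Y)$ of $\mathcal L$ such that, for disjoint sets $X$ and $Y$:*

1. *if $Le(X,Y)$ holds at all nodes, then $|Y|\leq|X|$;*
2. *if $|X|=|Y|$ and some node lies outside $X\cup Y$, then the role names of $Le(X,Y)$ can be interpreted so that it holds at all nodes.*

*Proof.* If $S=R$, enlarge $\Sigma$ by the role names of the constructor $F'$ of Lemma 7. In both cases, $Le(X,Y)$ has the conjuncts $X\Rightarrow One(X)$ and $\forall T.\bot$ for each $T\in\Sigma\setminus\{R\}$.

*Case $S=R^-$.* Add the conjuncts $\forall R.X$ and $Y\Leftrightarrow\exists R.\top$. They force $R\subseteq Y\times X$ and give each node of $Y$ a successor. By Lemma 6, each node of $X$ has at most one predecessor, which proves (1). For (2), let $R$ be a bijection from $Y$ to $X$.

*Case $S=R$.* Let the two colourings of Lemma 7 differ at the source $u$. Each of them induces a colouring of any graph: nodes of $X$ receive the colour of $u$, nodes of $Y\setminus X$ that of the sink, and all other nodes that of the other source. The induced colourings are defined by tuples $\bar B$ and $\bar B'$ of Boolean combinations of $X$ and $Y$, and they agree outside $X$. Add the conjuncts
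$$\forall R.Y\qquad\text{and}\qquad Y\Rightarrow\bigl(\forall R.\bot\wedge\neg(F'(\bar B)\Leftrightarrow F'(\bar B'))\bigr).$$
All $R$-edges now lead from outside $Y$ into $Y$. Each node of $Y$ has a predecessor in $X$, since otherwise the two values of $F'$ would coincide. Each node of $X$ has at most one successor, by Lemma 6. This proves (1). For (2), take a bijection from $X$ to $Y$, together with edges from one node outside $X\cup Y$ to every node of $Y$. ∎

*Proof (Theorem 2(1)).* We reduce from the NExpTime-hard problem of tiling the $2^n\times2^n$ torus with the first $n$ tiles of a row prescribed (see [15]). Use concept names $X_0,\dots,X_{2n}$ and $B$. Under $\forall U$, require that the $X_s$ be pairwise disjoint, that $X_0\Rightarrow o$, and that
$$Le(X_s,\,X_{s+1}\wedge B)\wedge Le(X_s,\,X_{s+1}\wedge\neg B)\qquad(0\le s<2n).$$
Each copy of $Le$ receives its own role names. By Lemma 8(1), $|X_{2n}|\leq4^n$.

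Encode a pair of coordinates by $2n$ further concept names. An $\mathcal{ALCU}$ concept of polynomial size, with two fresh roles, states the following.

- The set $X_{2n}$ is nonempty, and each of its nodes has an east and a north successor.
- All these successors lie in $X_{2n}$. They have the relevant coordinate increased by one modulo $2^n$, and the other unchanged.
- Each node of $X_{2n}$ carries exactly one tile, compatible with those of its successors and with the prescribed tiles.

In a model, all $4^n$ pairs of coordinates occur in $X_{2n}$, so each occurs exactly once. The model thus describes a tiling. Conversely, given a tiling, take disjoint sets $X_s$ of size $2^s$ and one extra node. Let $B$ contain half of each $X_{s+1}$, lay out the tiled torus on $X_{2n}$, and apply Lemma 8(2) to each copy of $Le$. The reduction is polynomial because $Le$ is a fixed concept. ∎

### 4.2 Upper bound

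*Proof (Theorem 2(2)).* Hardness is inherited from $\mathcal{ALCU}$, which is ExpTime-hard [14] and has the finite model property. For membership, fix $p$ such that all constructors are $(1,p)$-periodic, and let $C_0$ be the input. Links are now taken over all role names of $C_0$, and $\eta^-$ denotes the reverse of $\eta$.

*Types.* A *counter* is a subconcept $F(D_1,\dots,D_k)$ of $C_0$ together with a kind of $F$. There are linearly many counters, and the profiles of a node form one vector indexed by them.

A *type* $\tau$ specifies a set of subconcepts of $C_0$, a set of loops, the support $P_\tau$ of this vector, and its residue $r_\tau$ modulo $p$. By modularity, these data determine the value of each constructor. We require the set of subconcepts to agree with these values and with the Boolean connectives.

A neighbour with link $\eta$ and type $\tau'$ contributes a 0/1 vector $\chi(\eta,\tau')$ to the counters. The triple $\theta=(\tau,\eta,\tau')$ is *allowed* if $\chi(\eta,\tau')$ is supported in $P_\tau$ and $\chi(\eta^-,\tau)$ is supported in $P_{\tau'}$. We write $\chi_\theta=\chi(\eta,\tau')$ and $\theta^-=(\tau',\eta^-,\tau)$.

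*Frames.* A *frame* is a set $N$ of at most $|C_0|+1$ typed nodes, with allowed links between them, such that:

- each nominal of $C_0$ belongs to the type of exactly one node, and $C_0$ belongs to some type;
- a subconcept $\exists U.D$ belongs to all types if $D$ belongs to some type, and to none otherwise.

An *anonymous type* is a type together with allowed links to some nodes of $N$. It contains no nominal, agrees with the frame on each $\exists U.D$, and omits $D$ when it omits $\exists U.D$. Every model yields a frame, consisting of the nodes denoted by the nominals of $C_0$ and of witnesses for $C_0$ and for the true concepts $\exists U.D$.

Let $b_\tau$ be the contribution of $N$ to a node of anonymous type $\tau$. For $v\in N$, let $P_v,r_v$ be the data of its type and $b_v$ the contribution of $N$ to $v$. Let $\chi_v(\tau)$ be the contribution to $v$ of one node of type $\tau$.

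*Algorithm.* For a set $T$ of anonymous types, let $\Theta_\tau$ be the set of allowed triples $(\tau,\eta,\tau')$ with $\tau'\in T$. Call $T$ *stable* if, for every $\tau\in T$:

- **(a)** the supports of $b_\tau$ and of the $\chi_\theta$, for $\theta\in\Theta_\tau$, cover $P_\tau$;
- **(b)** $r_\tau-b_\tau$ is a linear combination of these $\chi_\theta$ modulo $p$.

For each frame, compute the greatest stable set $T$ by repeatedly removing types that violate (a) or (b). Accept if, for some frame:

- **(c)** for each $v\in N$, the supports of $b_v$ and of the $\chi_v(\tau)$, for $\tau\in T$, cover $P_v$;
- **(d)** the following system, in unknowns $m_\tau$ and $z_\theta$, is solvable modulo $p$:

$$\sum_{\theta\in\Theta_\tau}(z_\theta+z_{\theta^-})\chi_\theta=m_\tau(r_\tau-b_\tau)\quad(\tau\in T),\qquad \sum_{\tau\in T}m_\tau\chi_v(\tau)=r_v-b_v\quad(v\in N).$$

There are exponentially many frames, types and links. Linear systems over the integers, and hence modulo $p$, are solvable in polynomial time [7]. The algorithm therefore runs in exponential time.

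*Completeness.* Given a model, take a frame that it yields. The anonymous types realized in the model form a stable set, so they lie in $T$, and (c) holds. Order the anonymous nodes. Let $m_\tau$ count those of type $\tau$, and let $z_\theta$ count the pairs $w<w'$ that realize $\theta$. This solves (d).

*Soundness.* Assume (a)–(d), and represent each $m_\tau$ by a positive integer. By (b), there are positive integers $\lambda_\theta$ with $\sum_{\theta\in\Theta_\tau}\lambda_\theta\chi_\theta=r_\tau-b_\tau$ modulo $p$.

Create $m_\tau$ nodes of type $\tau$. For each $\theta\in\Theta_\tau$, give all but one of them $\lambda_\theta$ half-edges labelled $\theta$. Give the last one a positive number of such half-edges, congruent to $z_\theta+z_{\theta^-}-(m_\tau-1)\lambda_\theta$. At every node, the vector $b_\tau$ plus the contributions $\chi_\theta$ of its half-edges has support $P_\tau$, by (a). It also has residue $r_\tau$; for the last node, this follows from (d).

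The total number of half-edges labelled $\theta$ is congruent to $z_\theta+z_{\theta^-}$. Represent the $z_\theta$ by sufficiently large integers, and add half-edges in groups of $p$, each group at one node, until these congruences are equalities. For each $\theta$, form $z_\theta$ edges, each joining a half-edge labelled $\theta$ to one labelled $\theta^-$. This uses every half-edge, also when $\theta=\theta^-$.

The resulting multigraph may have loops and parallel edges. Number its edges $1,\dots,E$, and choose $M>2E$ congruent to $1$ modulo $p$. Replace each node $w$ by copies $(w,a)$ for $a\in\mathbb Z/M\mathbb Z$. Replace edge number $\ell$, from $w$ to $w'$, by edges from $(w,a)$ to $(w',a+\ell)$. The residues $\pm\ell$ are distinct and nonzero, so no loops or parallel edges remain. Each copy has the half-edges of its original, and the number of nodes of each type is unchanged modulo $p$.

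Turn each edge into the link of its triple. Add $N$, and add the labels, loops and links to $N$ prescribed by the types. By (c) and (d), the nodes of $N$ also have the required supports and residues. By induction, each node satisfies exactly the subconcepts in its type. Hence $C_0$ is satisfiable. ∎

## 5 Joint Counting

The lower bound arises because a constructor introduced to handle two named nodes can then be applied at every node. We now avoid this with a constructor that takes nominals as parameters.

**Definition 5 (Joint counting).** Let $\#R.C$ be the number of $R$-successors of the current node that lie in $C$. For a finite set $K$ of nominals, let $\#_KR.C$ be the number of nodes in $C$ that are $R$-successors of at least one member of $K$. The logic $\mathcal J$ extends $\mathcal{ALCUOS}elf$ by *constraints* and *joint constraints*
$$\sum_h c_h\cdot\#R.C_h\geq c,\qquad\qquad\sum_h c_h\cdot\#_KR.C_h\geq c,$$
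with integers written in binary. Its fragment $\mathcal J_0$ extends $\mathcal{ALCQUO}$ by the concepts $\#_KR.C\geq c$.

We regard $\exists R.C$ as the constraint $\#R.C\geq1$.

**Example 2.** Let $i$ and $j$ be distinct proxies that are not clients. After $mrg(i,j)$, the proxy $i$ serves at most $n$ clients iff $\#_{\{i,j\}}Serves.Client\leq n$ held beforehand. Shared clients are counted once.

**Theorem 3.**

1. *The logics $\mathcal J$ and $\mathcal J_0$ are closed.*
2. *Every merge-closed extension of $\mathcal{ALCQUO}$ that allows concept names to be replaced by concepts is at least as expressive as $\mathcal J_0$.*
3. *Satisfiability in $\mathcal J$ is ExpTime-complete, even when expressions $C[\alpha]$ may occur anywhere in the input.*

*Proof.* (1) Let $O$ contain all nominals of the concept and of $\alpha$, and put $An=\bigwedge_{o\in O}\neg o$. We argue by induction and fix the diagram, as in Theorem 1. Lemma 1 handles concept names and $\exists R.Self$.

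For a constraint, let $C'_h$ express $C_h[\alpha]$, and fix the values of the $C_h'$ at the named nodes. The *weight* of a node is the sum of those $c_h$ for which it satisfies $C_h'$.

At a named node $o$, the total weight $d$ of its named successors in $G[\alpha]$ is now fixed. By Lemma 1, the constraint holds at $o$ in $G[\alpha]$ iff $G$ satisfies
$$\sum_hc_h\cdot\#_{O(o,R)}R.(C'_h\wedge An)\geq c-d.$$
A joint constraint is treated in the same way, using $\bigcup_{o\in K}O(o,R)$ and the total weight of the set of named successors of $K$.

At an anonymous node, distinguish cases by the values of the concepts $\exists R.o$. By Lemma 1, they determine its named successors in $G[\alpha]$, and hence their total weight $d$. The required concept is
$$\sum_hc_h\cdot\#R.(C_h'\wedge An)\geq c-d.$$
None of these steps leads out of $\mathcal J_0$ when applied to a concept of $\mathcal J_0$.

(2) By replacement, it suffices to express $\#_KR.A\geq c$ for a concept name $A$. Take $O=K$ and fix the diagram. We may then assume that $K$ consists of nominals $o_1,\dots,o_k$ denoting distinct nodes, with $k\geq1$. The number $d$ of named nodes counted by $\#_KR.A$ is fixed. The condition is equivalent to
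$$\bigl(\exists U.(o_1\wedge\#R.(A\wedge An)\geq c-d)\bigr)[mrg(o_1,o_2);\dots;mrg(o_1,o_k)].$$

(3) Hardness again comes from $\mathcal{ALCU}$. Let $C_0$ be the input. A *task* is a pair $(D,\beta)$, where $D$ is an occurrence of a subconcept and $\beta$ concatenates the actions above it, outermost first. The task holds at $v$ if $v\in D^{G[\beta]}$. There are linearly many tasks.

We use frames as in Section 4.2, with tasks in place of subconcepts and without counters. Witnesses receive fresh nominals, so a frame consists of a diagram and a set of tasks for each named node. An anonymous type specifies tasks, labels, loops and, for each $R$, the named $R$-*successors* in $G$. It says nothing about predecessors.

Tasks for concept names, nominals, $Self$, Boolean connectives and substitutions must have the values dictated by these data and Lemma 1. Tasks for $\exists U$ obey the same conditions as before. Each joint constraint task has one common value in all types. It remains to enforce the constraints, for which we use two families of unknowns.

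- For a node of anonymous type $\tau$, let $x_{R,\tau'}$ be the number of its anonymous $R$-successors of type $\tau'$, other than itself. By Lemma 1, the left side of each constraint task at this node is an affine function of these numbers, determined by $\tau$ and the frame. Requiring the values listed in $\tau$ gives a system $E_\tau$ of linear inequalities.
- For a nonempty set $P$ of named nodes, let $y_{R,P,\tau'}$ be the number of anonymous nodes of type $\tau'$ whose set of named $R$-predecessors in $G$ is $P$. By Lemma 1, the left sides of the constraint tasks at named nodes, and of all joint constraint tasks, are affine functions of these numbers. This gives one more system $E_N$.

For each frame, repeatedly remove any type $\tau$ for which $E_\tau$ has no solution in $\mathbb N$ supported on the remaining types. Accept if $E_N$ has a solution supported on the types that survive. If $C_0$ has a model, then the types realized in it survive for the corresponding frame, and the algorithm accepts.

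Conversely, suppose it accepts, and fix solutions of the surviving systems and of $E_N$. Take the named nodes and, for each surviving type, more nodes than the sum of all entries of these solutions. Give each anonymous node the labels, loops and successors prescribed by its type $\tau$ and the solution of $E_\tau$.

Then, for each $R$ separately, choose pairwise disjoint sets of $y_{R,P,\tau'}$ nodes of type $\tau'$. Add $R$-edges from every node of $P$ to every node of the corresponding set. By Lemma 1, these edges do not affect the successors of an anonymous node in any $G[\beta]$. By induction, each task holds exactly where the types prescribe, so $C_0$ is satisfiable.

Each system has polynomially many rows, and at most exponentially many unknowns and exponentially large coefficients. Feasibility over $\mathbb N$ of $m$ equations in $n$ unknowns, with entries of absolute value at most $a$, is decidable in time $(nma)^{O(m^2)}$ [11]. After adding slack variables, each test thus takes exponential time. There are exponentially many tests. ∎

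**Corollary 1.** *Consider annotated specifications in the sense of [6] whose preconditions, postconditions, invariants and conditions $App(\rho)$ are given as concepts of $\mathcal J$, for instance of $\mathcal{ALCQUOS}elf$. Deciding whether the correctness formula is valid over finite graphs is ExpTime-complete.*

*Proof.* By the definitions of $wp$ and $vc$ in [6, Sect. 4], this formula is built from the given concepts by conjunctions, substitutions, and implications with premises of polynomial size. The nesting depth is linear in the specification. Substitutions, and implications with a fixed premise, distribute over conjunction. The formula is therefore equivalent to a conjunction of at most exponentially many concepts of polynomial size, with explicit substitutions. Test the negation of each by Theorem 3(3). Hardness already holds for the empty strategy. ∎

## 6 Conclusion

Among one-step logics over finite graphs, closure under merging limits counting to thresholds and residues, and any threshold beyond existence makes satisfiability NExpTime-hard. In this class, $\mathcal{ALCQUIO}$ is a repair of $\mathcal{ALCQUO}$ of optimal complexity. Joint counting lies outside the class and gives closure in ExpTime, so the additional cost is not inherent in the verification problem.

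For logics that combine higher thresholds with residues, we have proved hardness and decidability, but no matching upper bound. It also remains to classify closed logics whose constructors look at distance two or more, and to implement the procedure of Section 5.
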